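# Distributed Frank-Wolfe for Trace Norm Minimization Below the Communication Cost of Lanczos Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe minimizes a smooth convex function over a trace norm ball at the rate $O(1/t)$ if each epoch computes a sufficiently accurate top singular vector. Zheng (2017) proved that about $t$ power iterations suffice at epoch $t$, and Lanczos iteration needs about $\sqrt t$. In a star network, every such iteration exchanges a pair of vectors with every slave. This study shows that less communication suffices.

On the algorithmic side, consider $N$ slaves, $m\times n$ matrices with $m\ge n$, radius $\theta$ and curvature at most $C$. Suppose the gradient has spectral norm at most $L$ and each local gradient at most $\Lambda/N$, where $\Lambda\ge L$. Put
$$\Gamma=\theta\,\min\{L,\Lambda/\sqrt N\}\,\sqrt{n/m}.$$
Zheng's rates then hold with $\tilde O\big(Nm(1+\sqrt{\Gamma t/C})\big)$ bits at epoch $t$, whereas Lanczos iteration has $L\theta$ in place of $\Gamma$. The saving is paid for with more rounds and more local computation.

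On the complexity side, suppose the accuracy $\varepsilon$ is below a small constant times $\min\{C,\Gamma\}$, and $n$ exceeds a polynomial in $C/\varepsilon$, $\Gamma/\varepsilon$ and $\ln N$. The resulting total cost is then optimal among all randomized protocols, up to logarithmic factors, in three cases: nearly square matrices with $N\ge2$, any shape with $N=4$, and any shape with $N\ge4$ and $\Lambda\ge(Nm)^2L$.

## 1 Introduction

We consider
$$\min_{W\in\mathcal D} f(W),\qquad f=\sum_{i=1}^N f_i,$$
where only slave $i$ knows $f_i$. The domain $\mathcal D$ is the ball $\|W\|_{\rm tr}\le\theta$ in the general matrix space $\mathbb R^{m\times n}$, in the symmetric matrix space, or in the positive semidefinite (PSD) cone. In the last two cases $m=n$.

### 1.1 State of the art

The main theorems of Zheng (2017, Theorems 3.6.2 and 3.6.3) give the error bound $2C(1+\delta)/(t+2)$ in expectation with $O(L\theta t\ln n/(\delta C))$ power iterations at epoch $t$; see also Zheng, Bellet and Gallinari (2018). For a guarantee with high probability at all epochs, the count is quadratic in $t$. The symmetric space is treated heuristically. With Lanczos iteration (Kuczyński and Woźniakowski 1992), the count drops to $\tilde O(\sqrt{L\theta t/(\delta C)})$, as noted by Jaggi (2013).

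Simchowitz, El Alaoui and Recht (2018) proved that Krylov methods are optimal for computing top eigenspaces from matrix-vector products. A slave can send other messages, however. Known lower bounds for unrestricted messages, such as that of Alistarh and Korhonen (2021), essentially measure the length of a solution. The same is true of the bound of Bellet et al. (2015) for $\ell_1$ constraints. The multi-round bounds of Arjevani and Shamir (2015) restrict the form of the iterates.

The closest algorithmic work is variance-reduced shift-and-invert iteration (Garber and Hazan 2015; Garber et al. 2016), where the exponent $3/4$ already appears in the running time for finite sums. Our algorithm applies that idea to an estimator that is cheap to communicate, built from the sketch of Alon, Matias and Szegedy (1999).

### 1.2 Contributions

For $L=\Lambda=C=\theta=1$, the total communication needed for accuracy $\varepsilon$ compares as follows, omitting logarithms.

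| Subproblem solver | Communication |
|---|---|
| Power iteration | $Nm\,\varepsilon^{-2}$ |
| Lanczos iteration | $Nm\,\varepsilon^{-3/2}$ |
| This study | $Nm\,\varepsilon^{-1}+(Nm)^{3/4}n^{1/4}\,\varepsilon^{-3/2}$ |

- Theorem 4.1 proves the upper bound on all three domains. The factor $(m/n)^{1/4}$ saved in the second term needs no similarity between the slaves, since a large $\Lambda$ enters only through logarithms.
- Theorem 5.1 bounds from below the information that two parties must reveal to find many near-top eigenvectors of a sum of high-dimensional Gaussian matrices.
- Theorem 6.3 deduces the matching communication lower bound under the restrictions given in the abstract.

## 2 Background

This section fixes the model and states the standard results used later.

An instance is *admissible* if the $f_i$ are differentiable, $f$ is convex with global curvature at most $C$, and on $\mathcal D$
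$$\|\nabla f\|\le L,\qquad \|\nabla f_i\|\le\Lambda/N .$$
Here $\|\cdot\|$ is the spectral norm, and $|\cdot|$ denotes the Euclidean norm of a vector. The curvature condition means
$$f(W+s(Q-W))\le f(W)+s\langle\nabla f(W),Q-W\rangle+Cs^2/2$$
for $W,Q\in\mathcal D$ and $s\in[0,1]$. On symmetric domains, gradients are symmetrized.

The master knows the parameters but holds no data. It exchanges bits with the slaves and produces the output. Local computation is free, and the cost is the worst-case total number of bits. The lower bounds allow shared randomness, which the algorithm does not need. We repeatedly use the rectangle property: independent inputs remain independent given the transcript of a deterministic protocol. Information is measured in nats, and constants in $O(\cdot)$ are absolute.

**Proposition 2.1** (Jaggi 2013, Theorem 1; Zheng 2017, Theorem 3.4.3). *Let $W_{t+1}=W_t+\frac2{t+2}(Q_t-W_t)$ with $W_0,Q_t\in\mathcal D$. If*
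$$\langle\nabla f(W_t),Q_t\rangle-\min_{Q\in\mathcal D}\langle\nabla f(W_t),Q\rangle\le\frac{\delta C}{t+2}$$
*for all $t\ge 0$, then*
$$f(W_t)-\min_{\mathcal D}f\le\frac{2C(1+\delta)}{t+2}\qquad(t\ge1).\tag{1}$$
*If the hypothesis holds in conditional expectation, then (1) holds in expectation.*

A *GOE matrix* is $A=(T+T^\top)/\sqrt{2n}$, where $T$ is a standard Gaussian $n\times n$ matrix.

**Proposition 2.2.** *Let $A$ be a GOE matrix.*

1. *$\Pr(\|A\|\ge2+s)\le2e^{-ns^2/4}$. A standard Gaussian $p\times n$ matrix has norm above $\sqrt p+\sqrt n+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek 2001).*
2. *The expected spectral distribution of $A$ is within $O(n^{-1/4})$ of the semicircle law on $[-2,2]$ in Kolmogorov distance (Bai 1993).*
3. *If $F$ is 1-Lipschitz for the Frobenius norm, then $\mathbb E e^{s(F(A)-\mathbb EF(A))}\le e^{s^2/n}$. In particular its variance is at most $2/n$ (Gaussian concentration).*

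By item 3 and the Donsker–Varadhan inequality, every 1-Lipschitz map $F$ into a Euclidean space and every discrete variable $\tau$ satisfy
$$\mathbb E\big|\mathbb E[F(A)\mid\tau]-\mathbb EF(A)\big|^2\le 4I(A;\tau)/n.\tag{2}$$

## 3 A distributing strategy for the linear subproblem

This section computes a top singular vector of $M=\sum_iM_i$, where slave $i$ holds $M_i$, $\|M\|\le L$ and $\|M_i\|\le\Lambda/N$. Fix an accuracy $\gamma\in(0,L]$ and a failure probability $\pi\in(0,1)$. Write
$$S=M^\top M,\qquad P=2Nm\Lambda/(\pi\gamma).$$
In the proofs we rescale so that $L=1$. A quantity is *negligible* if it can be made at most $P^{-c}$, for any prescribed constant $c$, at a constant-factor increase in cost.

### 3.1 Full and sketched products

Before requesting a product, the master normalizes the vector. All messages below then have entries bounded by $P^{O(1)}$. Each entry is rounded at random, without bias, to a grid of negligible mesh, and takes $O(\ln P)$ bits.

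A *full product* computes $Mv$ and then $M^\top(Mv)$ with all slaves. It exchanges $O(Nm)$ numbers and returns $Sv$ up to a negligible multiple of $|v|$.

Suppose now that we know $u\in[\gamma^2,L^2]$ with $\|S\|\le u$. Set
$$q=\min\{N,\lceil\Lambda^2/u\rceil\},\qquad a_0=\sqrt{nq/(Nm)}\le1.$$
Since $qu\le\min\{NL^2,2\Lambda^2\}$, we have
$$a_0\sqrt u\le\sqrt2\,\Gamma/\theta.\tag{3}$$

**Lemma 3.1.** *With $O(nq\ln P)$ bits, the master obtains a vector $\hat Sv$ such that $\mathbb E\hat Sv=Sv$ and $\mathbb E|\hat Sv|^2\le13u^2|v|^2$.*

*Proof.* If $q=N$, let $\hat M=M$. Otherwise let $\hat M$ be the average of $q$ independent uniform samples of $NM_i$. In both cases
$$\mathbb E\hat M=M,\qquad \mathbb E\hat M^\top\hat M\preceq2uI,\qquad \mathbb E\hat M\hat M^\top\preceq2uI.$$
Let $\hat M'$ be an independent copy. Let $\Pi\in\mathbb R^{n\times m}$ have four-wise independent entries $\pm1/\sqrt n$, generated from a seed of $O(\ln P)$ bits.

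The master sends $v$ and the seed to the first sample and collects the vectors $\Pi M_iv$. It sends their weighted sum and the seed to the second sample, which returns the terms of
$$\hat M'^\top\Pi^\top\Pi\hat Mv.$$
Every transmitted vector has length $n$.

For fixed $x,y$, the estimate $\langle\Pi x,\Pi y\rangle$ has mean $\langle x,y\rangle$ and variance at most $2|x|^2|y|^2/n$. Hence
$$\mathbb E|\hat M'^\top\Pi^\top\Pi y|^2\le\mathbb E|\hat M'^\top y|^2+\tfrac2n\mathbb E\|\hat M'\|_F^2\,|y|^2\le6u|y|^2.$$
Taking $y=\hat Mv$ gives $12u^2|v|^2$. Rounding preserves the mean, because all the maps are linear, and changes the result negligibly. ∎

### 3.2 Shifted linear systems

**Lemma 3.2.** *Let $a\in[a_0,1]$ and $\mu=(1+a)u$. With $O(Nm\ln^2P)$ bits, the master computes $(\mu I-S)^{-1}v$ with negligible relative error and negligible failure probability.*

*Proof.* Write $E=\mu I-S$, so that $auI\preceq E\preceq2uI$. For a right-hand side $b$, start from $y=0$ and iterate
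$$y\leftarrow y-\frac a{416u}(\mu y-\hat Sy-b)$$
with fresh sketched products. Let $y^*=E^{-1}b$, $e=y-y^*$ and $p=a^2/416$. Lemma 3.1 gives
$$\mathbb E|e^+|^2\le(1-p)^2|e|^2+\tfrac p{16}(|e|^2+|y^*|^2)\le(1-p)|e|^2+\tfrac p{16}|y^*|^2.$$
After $\lceil3/p\rceil$ steps, $\mathbb E|e|^2\le|y^*|^2/8$. These steps exchange $O(nq/a^2)=O(Nm)$ numbers.

Now use iterative refinement from $x=0$. Compute $b=v-Ex$ by a full product, with error at most $\xi au|x|$ for a negligible $\xi\le 0.1$. Run the iteration above and add its result to $x$. Put $x^*=E^{-1}v$. The root mean square errors $d_j$ of the successive values of $x$ satisfy
$$d_{j+1}\le 8^{-1/2}d_j+(1+8^{-1/2})\,\xi\,(d_j+|x^*|)\le d_j/2+2\xi|x^*|.$$
After $O(\ln P)$ refinements, $d_j\le5\xi|x^*|$. Markov's inequality concludes. ∎

### 3.3 The top singular vector

Let $T_K$ be the Chebyshev polynomial of degree $K$, and let $c_*$ be a large absolute constant.

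**Algorithm 1.** Start with $\ell=0$, $u=L^2$ and any stored unit vector. While $\sqrt u-\sqrt\ell>\gamma$, perform the following stage.

1. Set $w=u-\ell$, $a=\max\{a_0,w/u\}$, $\mu=(1+a)u$, $x=w/(au)$ and $\lambda_0=\ell+3w/8$.
2. Let $R=2(\mu-\lambda_0)(\mu I-S)^{-1}-I$ and $K=\lceil c_*x^{-1/2}\ln P\rceil$.
3. Draw a uniform unit vector $v$. Compute $T_K(R)v$ by the three-term recurrence and Lemma 3.2, and normalize it to obtain $y$.
4. Estimate $y^\top Sy$ within $w/16$ by a full product.
5. If the estimate is at least $\ell+3w/16$, store $y$ and increase $\ell$ by $w/8$. Otherwise decrease $u$ by $w/8$.

Return the stored vector.

**Theorem 3.3.** *With probability at least $1-\pi$, Algorithm 1 returns a unit vector $y$ with $|My|\ge\|M\|-\gamma$. It uses $O\big(Nm(1+\sqrt{\Gamma/(\theta\gamma)})\ln^4P\big)$ bits.*

*Proof.* Each stage multiplies $w$ by $7/8$, so there are $O(\ln P)$ stages. Let $\lambda=\|S\|$. We maintain two properties: $\lambda\le u$, and the stored vector has Rayleigh quotient at least $\ell$. At termination they give the accuracy claim.

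A passed test in step 5 preserves both properties. It remains to show that the test passes when $\lambda\ge\ell+w/2$.

The eigenvalues of $S$ below $\lambda_0$ become eigenvalues of $R$ in $[-1,1]$. The top eigenvalue of $R$ is
$$1+\frac{2(\lambda-\lambda_0)}{\mu-\lambda}\in[1+x/8,\;1+2x].$$
We have $T_K(1+x/8)\ge\frac12e^{K\sqrt x/3}\ge\frac12P^{c_*/3}$. The component of $v$ along a fixed top eigenvector is below $s$ in absolute value with probability at most $s\sqrt n$. Also $w\ge\gamma\sqrt u$, so $u/w\le P$. For large $c_*$, it follows that $|T_K(R)v|^2\ge16u/w$ except with negligible probability. The exact normalized vector then has Rayleigh quotient at least
$$\lambda_0\big(1-w/(16u)\big)\ge\ell+5w/16.$$

The exact iterates have norm at most $e^{2K\sqrt x}=P^{O(1)}$. An error in one step propagates through a Chebyshev polynomial of the second kind, whose norm at $R$ is at most $(K+1)e^{2K\sqrt x}=P^{O(1)}$. Negligible relative errors in the solves therefore leave $y^\top Sy\ge\ell+w/4$, and the test passes. A union bound over all solves and stages gives the probability.

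Finally, (3) and $w\ge\gamma\sqrt u$ give $1/x\le\max\{1,\sqrt2\,\Gamma/(\theta\gamma)\}$. Each stage costs $O(KNm\ln^2P)$ bits. ∎

## 4 Nondeterministic convergence rates

This section inserts Algorithm 1 into Frank-Wolfe, started at $W_0=0$ with the default step size.

**Theorem 4.1.** *Let the instance be admissible on any of the three domains, and let $\alpha,\delta\in(0,1]$. There is a distributed Frank-Wolfe algorithm with updates of rank at most one for which the following hold.*

1. *Inequality (1) holds in expectation for every $t\ge1$.*
2. *With probability at least $1-\alpha$, inequality (1) holds for all $t\ge1$ simultaneously.*
3. *Epoch $t$ exchanges*
$$O\left(Nm\Big(1+\sqrt{\tfrac{\Gamma(t+2)}{\delta C}}\Big)\ln^4P_t\right)\ \text{bits},\qquad P_t=\frac{Nm(t+2)\Lambda}{\alpha L}\Big(1+\frac{L\theta}{\delta C}\Big).$$

*Proof.* Let $G=\nabla f(W_t)$ and
$$\gamma=\min\Big\{L,\frac{\delta C}{10\theta(t+2)}\Big\},\qquad \pi_t=\frac{\alpha\gamma}{L(t+1)(t+2)}.$$

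*General matrix space.* Apply Theorem 3.3 to $M=G$ with failure probability $\pi_t$. The master computes $Gy$ with negligible error, normalizes it to $x$, and takes $Q_t=-\theta xy^\top$.

*Symmetric space and PSD cone.* Apply Theorem 3.3 to both $LI-G$ and $LI+G$, with bounds $2L,2\Lambda$ and failure probability $\pi_t/2$ each. Call the outputs $y_-$ and $y_+$. For a PSD matrix $M$, the inequality $|My|\ge\|M\|-\gamma$ implies $y^\top My\ge\|M\|-2\gamma$, because $M^2\preceq\|M\|M$. The candidates are $0$ and $\theta y_-y_-^\top$, together with $-\theta y_+y_+^\top$ in the symmetric space. The master evaluates them with negligible error and picks the best.

In each case the factors of $Q_t$ are rounded toward zero and broadcast, so all nodes hold the same feasible iterate. The subproblem error is at most $5\gamma\theta$ with probability at least $1-\pi_t$, and it never exceeds $2L\theta$. Its conditional expectation is thus at most $7\gamma\theta\le\delta C/(t+2)$. Since $\sum_t\pi_t\le\alpha$, Proposition 2.1 gives the first two statements. Theorem 3.3 gives the third. ∎

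In particular, an accuracy $\varepsilon\le C$ costs
$$\tilde O\Big(Nm\,\frac C\varepsilon\big(1+\sqrt{\Gamma/\varepsilon}\big)\Big)\ \text{bits}.\tag{4}$$
While $t+2\le\delta C/\Gamma$, an epoch communicates as much as one power iteration, up to logarithms.

## 5 Information cost of the linear subproblem

This section proves the two-party statement behind the lower bound.

Tracking conditional means, and revealing directions of high variance to control them, is a technique of Girish, Sinha, Tal and Wu (2023). The matrix $H$ below is modeled on subordination in free probability (Biane 1998). The new ingredient is a determinant potential that a protocol nearly conserves, yet must increase in order to succeed.

**Theorem 5.1.** *There is an absolute $c_0>0$ with the following property. Let $0<\eta\le c_0$, $r\ge1$ and $n\ge(r/\eta)^{30}$. Two sides hold independent data, which determine GOE matrices $A_1$ and $A_2$ respectively. Suppose the transcript $\tau$ of a finite deterministic protocol determines $Z\in\mathbb R^{n\times r}$ with orthonormal columns such that*
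$$\Pr\big(\operatorname{tr}Z^\top(A_1+A_2)Z\ge r(2\sqrt2-\eta^2)\big)\ge1/4.$$
*Then $I(A_1;\tau)+I(A_2;\tau)\ge c_0nr/\eta$.*

*Proof.* Suppose that the information is smaller. The implied constants below do not depend on $c_0$, which will be taken small.

**Step 1: the potential.** Let $\hat A_j$ be $A_j$ with its eigenvalues clipped to $[-2.1,2.1]$. By orthogonal invariance, $\mathbb E(\omega I-\hat A_j)^{-1}=g(\omega)I$ for $\omega>2.1$. Put $z=2\omega-1/g$. A dot denotes differentiation in $\omega$.

We evaluate everything at $\omega=s+1/s>2.12$, where $s=(1-\eta)/\sqrt2$. The semicircle law would give
$$g=s,\qquad z=2s+1/s,\qquad \dot z=(1-2s^2)/(1-s^2).$$
By Proposition 2.2, the true values differ from these by $O(n^{-1/4})$. Hence
$$\tfrac12\le g\le1,\qquad z\le2\sqrt2+2\eta^2,\qquad\dot z\ge\eta.$$

Given public information $\mathcal F$, define
$$G_j=\mathbb E[(\omega I-\hat A_j)^{-1}\mid\mathcal F],\qquad X=G_1/g-I,\qquad Y=G_2/g-I,$$
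$$\mathcal E=\|X\|_F^2+\|\dot X\|_F^2+\|Y\|_F^2+\|\dot Y\|_F^2.$$
As $\mathcal F$ grows, $X,\dot X,Y,\dot Y$ are martingales starting at zero. They have spectral norm $O(1)$, as do $(I+X)^{-1}$ and $(I+Y)^{-1}$. Lipschitz scalar functions of symmetric matrices are Lipschitz for the Frobenius norm. So (2) gives, for an absolute $c_1\ge1$,
$$\mathbb E\mathcal E\le\frac{c_1}n\big(I(A_1;\mathcal F)+I(A_2;\mathcal F)\big).\tag{5}$$

Set
$$H=(I+X)^{-1}+(I+Y)^{-1}-I=(I+X)^{-1}(I-XY)(I+Y)^{-1}.$$
When $H\succ0$, let $\Delta=I-H$ and
$$\Theta=\operatorname{tr}(\Delta^2H^{-1}),\qquad\Phi=\partial_\omega\ln\det(I-XY).$$

Operator Jensen inequalities give $G_j^{-1}\preceq\omega I-\mathbb E[\hat A_j\mid\mathcal F]$ and $-\dot G_j\succeq G_j^2$. The latter means $\partial_\omega(G_j^{-1})\succeq I$. Since $H/g=G_1^{-1}+G_2^{-1}-I/g$, we obtain
$$H\preceq g\big(zI-\mathbb E[\hat A_1+\hat A_2\mid\mathcal F]\big),\qquad \dot H\succeq g\dot zI+(\dot g/g)H.\tag{6}$$

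The factorization of $H$ gives
$$\Phi=\operatorname{tr}H^{-1}\dot H+\operatorname{tr}(I+X)^{-1}\dot X+\operatorname{tr}(I+Y)^{-1}\dot Y.$$
Substituting $H^{-1}=I+\Delta+\Delta^2H^{-1}$ yields
$$\Phi=\operatorname{tr}(\Delta^2H^{-1}\dot H)+\operatorname{tr}(\Delta\dot H)+\operatorname{tr}\big(X(I+X)^{-2}\dot X\big)+\operatorname{tr}\big(Y(I+Y)^{-2}\dot Y\big).$$
Both $\|\Delta\|_F^2$ and $\|\dot H\|_F^2$ are $O(\mathcal E)$. As $\Delta^2H^{-1}\succeq0$, the second inequality in (6) gives
$$\Phi\ge\eta\Theta/2-O(\mathcal E).\tag{7}$$

**Step 2: enlarging the transcript.** At the end of the protocol, each side announces an interval of length $\eta^2$ containing $\operatorname{tr}(Z^\top\hat A_jZ)/r$. This takes $O(\ln(1/\eta))$ bits, so the information remains below $2c_0nr/\eta$.

Let $\sigma=12c_1(\ln n)/n$. Call side $j$ *clean* if
$$\operatorname{Var}\big(\langle F,(\omega I-\hat A_j)^{-1}/g\rangle\mid\mathcal F\big)\le\sigma\quad\text{whenever }\|F\|_F=1.$$
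Both sides are initially clean by Proposition 2.2. After each bit, as long as the speaker is not clean, it takes a violating $F$ determined by the public history. It announces the corresponding inner product up to an interval of length $\sqrt\sigma$. The original protocol ignores these extra messages.

Each extra message has $O(n)\le n^2$ possible values. It leaves variance at most $\sigma/4$ in the direction $F$, so it raises $\mathcal E$ by at least $3\sigma/4$ in conditional expectation. Let $J$ be the number of extra messages. Given the original bits, their entropy is at most $2\ln n\cdot\mathbb EJ$. By (5),
$$\tfrac34\sigma\,\mathbb EJ\le\mathbb E\mathcal E\le\frac{c_1}n\Big(\frac{2c_0nr}\eta+4\ln n\cdot\mathbb EJ\Big).$$
Apply this first to the process stopped after a bounded number of extra messages, and then let the bound grow. It follows that $J$ is finite almost surely and that, at the end,
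$$\mathbb E\mathcal E\le k:=4c_1c_0r/\eta,\qquad 1\le k\le r/\eta.\tag{8}$$

Finally, encode all messages as bits and reveal each bit $b$ gradually. To do so, publish $vb+\mathsf B_v$ for $v\in[0,\infty)$, where $\mathsf B$ is an independent Brownian motion, and compress this time axis to a unit interval. The posterior probability of $b=1$ is a continuous martingale. The speaker's conditional means are affine in it, and the other side's conditional law does not change.

We have now arranged that $X,\dot X,Y,\dot Y$ are continuous, that only one side moves at a time, and that the other side is then clean.

**Step 3: success raises the potential.** Let $\Theta_0=r/(6\eta^2)$. Stop at the first time $T$ at which $\Theta=\Theta_0$, or $\mathcal E=20k$, or the protocol ends.

Initially $H=I$. An eigenvalue $h>0$ of $H$ contributes $(1-h)^2/h\ge 1/h-2$ to $\Theta$. By continuity, $H\succ0$ and $\|H^{-1}\|\le\Theta_0+2$ up to time $T$. Therefore
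$$R:=(I-XY)^{-1}\quad\text{satisfies}\quad\|R\|=O(\rho),\qquad\rho=r/\eta^2.$$

If the protocol succeeds and no clipping occurs, then (6) gives $\operatorname{tr}Z^\top HZ\le5r\eta^2$ at the end. The $r$ smallest eigenvalues of $H$ then have mean at most $5\eta^2$. If $H\succ0$, convexity gives $\Theta\ge r/(5\eta^2)-2r\ge\Theta_0$. Thus in every such run, $\Theta$ reaches $\Theta_0$ at some time.

By Doob's inequality, $\mathcal E$ reaches $20k$ with probability at most $1/20$. Clipping has exponentially small probability. So $\Pr(\Theta_T=\Theta_0)\ge1/6$, and (7) gives
$$\mathbb E\Phi_T\ge\frac r{72\eta}-O(k).\tag{9}$$

**Step 4: the potential is nearly conserved.** Let $Q=YR=R^\top Y$. The second derivative of $\ln\det(I-XY)$ in the direction $D$ of $X$ is $-\operatorname{tr}(QDQD)$. Hence the second derivative of $\Phi$ in the direction $(D,\dot D)$ of $(X,\dot X)$ is
$$-2\operatorname{tr}(\dot QDQD)-2\operatorname{tr}(QDQ\dot D),\qquad\dot Q=R^\top\dot YR+Q\dot XQ.$$
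Let $\mathbf Y$ be the $2n\times n$ matrix stacking $Y$ and $\dot Y$. We have
$$QDQ=R^\top(YDY)R,\qquad \dot YRDY=\dot YDY+\dot YRX(YDY).$$
The second derivative is therefore bounded in absolute value by
$$O(\rho^3)\,\|\mathbf YD\mathbf Y^\top\|_F\,\|(D,\dot D)\|_F.\tag{10}$$

Let $\zeta=(\sigma k^2)^{1/4}\le1$. Divide $[0,T]$ into periods. A new period starts whenever $\mathbf Y$ has moved by $\zeta$ in Frobenius norm from its value $\mathbf Y_e$ at the start of the current period. By orthogonality of martingale increments and (8), the expected number of periods is at most $1+k/\zeta^2$.

Side 1 is clean at the start of each period. The conditional expected quadratic variation of $\mathbf Y_eX\mathbf Y_e^\top$ during that period is thus at most
$$\sigma\|\mathbf Y_e\|_F^4\le400\zeta^4.$$
Summed over all periods, this is at most $800\zeta^2k$ in expectation. Within a period,
$$\|\mathbf YD\mathbf Y^\top\|_F\le\|\mathbf Y_eD\mathbf Y_e^\top\|_F+O(\zeta)\|D\|_F.$$
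The total expected quadratic variation of $(X,\dot X)$ is at most $k$. By (10) and Cauchy–Schwarz, the moves of side 1 contribute $O(\rho^3\zeta k)$ to the expected absolute drift in Itô's formula for $\Phi$.

The same holds for side 2 by symmetry, and there is no cross variation. Since $\Phi_0=0$ and $\Phi$ is bounded up to time $T$,
$$\mathbb E\Phi_T=O(\rho^3\zeta k)=O(k).$$
The last equality uses $(\rho^3\zeta)^4=O\big((r/\eta)^{26}(\ln n)/n\big)=O(1)$.

Together with (9), this gives $r/\eta=O(k)=O(c_0r/\eta)$, which is false for small $c_0$. ∎

## 6 Communication lower bounds

This section spreads each $A_j$ over the network so that one transmitted bit reveals much less than one bit about it. It then reduces the eigenvector problem to trace norm minimization.

In the next two lemmas, $\tau$ is the transcript of a deterministic protocol of at most $B$ bits among parties with independent inputs. In particular, the informations $I(\text{input}_i;\tau)$ sum to at most $B$.

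### 6.1 Spreading over many slaves

**Lemma 6.1.** *If $q$ of the parties hold GOE matrices $E_1,\dots,E_q$, then $A=q^{-1/2}\sum_iE_i$ satisfies $I(A;\tau)\le B/q$.*

*Proof.* Let $\mathsf h$ denote differential entropy. The Shannon–Stam inequality states that independent vectors satisfy $\mathsf h(q^{-1/2}\sum E_i)\ge q^{-1}\sum\mathsf h(E_i)$. Apply it conditionally on $\tau$. Since $A$ and the $E_i$ have the same law, this gives $I(A;\tau)\le q^{-1}\sum_iI(E_i;\tau)$. ∎

### 6.2 Spreading over many rows

**Lemma 6.2.** *Let $p\ge n$. One party holds a standard Gaussian $G\in\mathbb R^{p\times n}$, and another holds a uniform $V\in\mathbb R^{p\times n}$ with orthonormal columns. Let $G'$ be a copy of $G$ independent of everything, and let $\xi\in(0,1)$. Then $\tilde T=V^\top(\sqrt{1-\xi^2}\,G+\xi G')$ satisfies*
$$I(\tilde T;\tau)\le\frac np\Big(14+8\ln\frac1\xi\Big)B.$$

*Proof.* Realize $V$ as the polar factor of a standard Gaussian matrix $G_V$, whose other factor is independent of the protocol. Define
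$$\Sigma=\tfrac1n\mathbb E[GG^\top\mid\tau],\qquad \Omega=\tfrac1n\mathbb E[G_VG_V^\top\mid\tau]=\tfrac pn\mathbb E[VV^\top\mid\tau].$$
Let $b_G$ and $b_V$ be the relative entropies of the conditional laws of $G$ and $G_V$ from the standard Gaussian law. Then $\mathbb E(b_G+b_V)\le B$.

Write $\Sigma=I+\Sigma_0+\Sigma_1$, where $\Sigma_1=(\Sigma-2I)_+$, so that $\|\Sigma_0\|\le1$. Split $\Omega$ in the same way. The Gaussian maximum entropy property gives $b_G\ge\frac n2\operatorname{tr}(\Sigma-I-\ln\Sigma)$. Moreover,
$$x-1-\ln x\ge\tfrac14\big(\min\{|x-1|,1\}^2+(x-2)_+\big).$$
Hence
$$\|\Sigma_0\|_F^2+\operatorname{tr}\Sigma_1\le8b_G/n,\qquad\|\Omega_0\|_F^2+\operatorname{tr}\Omega_1\le8b_V/n.\tag{11}$$

The matrices $G$ and $G_V$ are independent, both unconditionally and given $\tau$. Therefore $\mathbb E\operatorname{tr}((\Omega-I)(\Sigma-I))=0$. Expanding this identity and using (11) gives
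$$\mathbb E\operatorname{tr}(\Omega_1\Sigma_1)\le\mathbb E\big[\|\Omega_0\|_F\|\Sigma_0\|_F+\operatorname{tr}\Omega_1+\operatorname{tr}\Sigma_1\big]\le8B/n.\tag{12}$$

Now condition on $\tau$. Let $G_t=e^{-t}G+\sqrt{1-e^{-2t}}\,G'$, and define $t_0$ by $1-e^{-2t_0}=\xi^2$. The score of $G_t$ relative to the Gaussian law is
$$\varrho_t=\mathbb E\Big[e^{-t}G-\frac{e^{-2t}}{\sqrt{1-e^{-2t}}}G'\ \Big|\ G_t,\tau\Big].$$
De Bruijn's identity states that the relative entropy of $G_{t_0}$ is $\operatorname{tr}\mathcal K$, where
$$\mathcal K=\int_{t_0}^\infty\mathbb E[\varrho_t\varrho_t^\top\mid\tau]\,dt.$$
Data processing and Jensen's inequality give, respectively,
$$\operatorname{tr}\mathcal K\le b_G,\qquad\mathcal K\preceq\tfrac n2\Sigma+n\ln(1/\xi)\,I.$$

For fixed $V$, the score of $V^\top G_t$ is a conditional expectation of $V^\top\varrho_t$. By the same identity, the relative entropy of $\tilde T$ given $(\tau,V)$ is at most $\operatorname{tr}(VV^\top\mathcal K)$. Unconditionally, $\tilde T$ is standard Gaussian. Thus
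$$I(\tilde T;\tau)\le I(\tilde T;\tau,V)\le\tfrac np\,\mathbb E\operatorname{tr}(\Omega\mathcal K).$$
Finally, $\Omega\preceq2I+\Omega_1$ and $\Sigma\preceq2I+\Sigma_1$, so
$$\operatorname{tr}(\Omega\mathcal K)\le2b_G+n\big(1+\ln(1/\xi)\big)\operatorname{tr}\Omega_1+\tfrac n2\operatorname{tr}(\Omega_1\Sigma_1).$$
Take expectations and apply (11) and (12). ∎

### 6.3 Optimality for trace norm minimization

**Theorem 6.3.** *There are absolute constants $c,c'>0$ with the following property. Suppose that*
$$\varepsilon\le c\min\{C,\Gamma\},\qquad n\ge c'\big((C/\varepsilon)^{30}(\Gamma/\varepsilon)^{15}+\ln N\big),$$
*and that one of the following holds:*

- *(a) $N\ge2$ and $m\le4n$;*
- *(b) $N=4$;*
- *(c) $N\ge4$ and $\Lambda\ge(Nm)^2L$.*

*Consider a protocol of $B$ bits that returns an $\varepsilon$-optimal point of $\mathcal D\subset\mathbb R^{m\times n}$ with probability at least $2/3$ on every admissible instance with convex $f_i$. Then*
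$$B\ge c\,Nm\,\frac C\varepsilon\,\frac{\sqrt{\Gamma/\varepsilon}}{\ln(\Gamma/\varepsilon)}.$$
*In case (a) the logarithm can be omitted. For $m=n$, the bound also holds on the symmetric and PSD domains.*

*Proof.* Rescale so that $\theta=1$.

**The objective.** Put $\beta=C/4$ and
$$h(W)=\max_{\|Y\|\le16\varepsilon}\Big(\langle Y,W\rangle-\frac{\|Y\|_F^2}{2\beta}\Big),\qquad f_i(W)=-\langle M_i,W\rangle+\frac{h(W)}N.$$
The function $h$ is convex and $\beta$-smooth for the Frobenius norm, so $f$ has curvature at most $C$. Also $\|\nabla h\|\le16\varepsilon\le L/2$ and $0\le h(W)\le\beta\|W\|_F^2/2$. The instance is therefore admissible if $M=\sum_iM_i$ satisfies $\|M\|\le L/2$ and $\|M_i\|\le\Lambda/(2N)$.

Each construction below provides independent GOE matrices $A_1,A_2$ and a number $a=\Theta(\Gamma)$ such that, with probability close to one,
$$M^\top M=\varphi(A)^2,\qquad A=A_1+A_2.$$
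Here $\varphi>0$ and $a\le\varphi'\le2a$ on $[-3,3]$. Set
$$\eta^2=\varepsilon/(8a),\qquad r=\lfloor\beta/(32\varepsilon)\rfloor,\qquad r'=\lceil\beta/\varepsilon\rceil.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$. With probability close to one,
$$\|A\|\le2\sqrt2+\eta^2,\qquad\lambda_{r'}\ge2\sqrt2-\eta^2.\tag{13}$$
The first bound follows from Proposition 2.2, since $A/\sqrt2$ is GOE. For the second, let $\chi$ rise linearly from 0 to 1 on $[2\sqrt2-\eta^2,\,2\sqrt2-\eta^2/2]$ and be constant on either side. By the same proposition, $\operatorname{tr}\chi(A)$ has mean at least a constant times $n\eta^3$ and variance $O(\eta^{-4})$. Chebyshev's inequality gives $\operatorname{tr}\chi(A)\ge r'$.

**Extracting eigenvectors.** Assume (13). The average of the top $r'$ singular dyads of $M$ has objective value at most
$$-\|M\|+4a\eta^2+\varepsilon/2=-\|M\|+\varepsilon.$$
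Let $W=\sum_js_jx_jy_j^\top$ be the singular value decomposition of an $\varepsilon$-optimal output, and put $e_j=\|M\|-x_j^\top My_j\ge0$. Then
$$\|M\|\Big(1-\sum_js_j\Big)+\sum_js_je_j+h(W)\le2\varepsilon.\tag{14}$$

Call $j$ *heavy* if $s_j>16\varepsilon/\beta$. Taking $Y=16\varepsilon\sum_{\rm heavy}x_jy_j^\top$ shows that $h(W)\ge8\varepsilon\sum_{\rm heavy}s_j$. Also $\|M\|\ge5a\ge8\varepsilon$. By (14), the remaining singular values sum to some $s\ge1/2$.

For those indices, the numbers $rs_j/s$ are at most 1 and sum to $r$. They are thus the inclusion probabilities of some random $r$-element subset. The master draws this subset and lets $Z$ consist of the corresponding $y_j$. The selected $e_j$ have expected sum at most $4r\varepsilon$, so their sum is at most $8r\varepsilon$ with probability at least $1/2$. Moreover,
$$2\|M\|e_j\ge\|M\|^2-|My_j|^2\ge a\|M\|\,y_j^\top(\lambda_1I-A)y_j.$$
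With conditional probability at least $1/2$, we conclude that
$$\operatorname{tr}Z^\top AZ\ge r(2\sqrt2-129\eta^2).\tag{15}$$

In each case below, (15) holds together with the other stated events with probability at least $0.3$. By averaging, we fix all coins of the protocol while keeping this probability. We then apply Theorem 5.1 with parameter $12\eta$.

**Case (a).** Split the slaves into two sides of sizes $N_1,N_2\ge N/3$. Give slave $i$ of side $j$ the matrix
$$M_i=a\big(4I/N+E_i/\sqrt{N_j}\big),\qquad a=\min\{L,\Lambda/\sqrt N\}/18,$$
padded with zero rows, where the $E_i$ are independent GOE matrices. Let $A_j=N_j^{-1/2}\sum_{i\in\text{side }j}E_i$, so that $\varphi(\lambda)=a(4+\lambda)$.

With probability close to one, $\|E_i\|\le3$ for all $i$. Then $\|M_i\|\le9a/\sqrt N$, and (13) gives $\|M\|\le7a$. So the instance is admissible.

Lemma 6.1 bounds the total information by $6B/N$. Theorem 5.1 then gives $B\ge c_0Nnr/(72\eta)$, as required. When $m=n$, the matrix $M$ and the comparison point used for (14) are PSD, so the argument covers all three domains.

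In the remaining cases we may assume $m>4n$. We then have $\Gamma=\Theta(L\sqrt{n/m})$.

**Case (b).** Let $p=\lfloor m/4\rfloor\ge n$. Side $j$ consists of two slaves, holding $G_j$ and $V_j$ as in Lemma 6.2. On a block of $p+n$ rows reserved for that side, their matrices are
$$\frac L{32}\begin{pmatrix}G_j/\sqrt p\\(16I-G_j^\top G_j/p)^{1/2}\end{pmatrix}\qquad\text{and}\qquad\frac L{32}\begin{pmatrix}V_j\\0\end{pmatrix}.$$
In the exponentially unlikely event $\|G_j\|>4\sqrt p$, replace the first matrix by zero. Each matrix has norm at most $L/8$, so the instance is admissible.

Put $\nu=\sqrt{2n/p}$ and $A_j=(V_j^\top G_j+G_j^\top V_j)/\sqrt{2n}$. These are independent GOE matrices, and
$$M^\top M=(L/32)^2(34I+\nu A).$$
We can therefore take $a=L\nu/416$.

Let $\xi=\eta^2/12$. Add an unused independent Gaussian matrix $G_j'$ to the data of side $j$. Let $\tilde A_j$ be the GOE matrix obtained from the corresponding $\tilde T$ of Lemma 6.2. With probability close to one, $\|\tilde A_j-A_j\|\le6\xi$. Then (15) holds for $\tilde A_1+\tilde A_2$ with 130 in place of 129. Lemma 6.2 and Theorem 5.1 give
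$$\frac{2n}p\Big(14+8\ln\frac1\xi\Big)B\ge\frac{c_0nr}{12\eta},\tag{16}$$
which is the claimed bound.

**Case (c).** We use symmetrization, in the manner of Phillips, Verbin and Zhang (2012). Let $M^{(1)},\dots,M^{(4)}$ be the four matrices of case (b), with sum $M$. Draw $N$ independent Gaussian matrices whose entries have standard deviation $100\sqrt n\,L$. Subtract their average to obtain masks $\Xi_1,\dots,\Xi_N$ with sum zero.

First give slave $i$ the matrix $M/N+\Xi_i$. By Markov's inequality, with probability at least $0.99$ all masks have norm at most $1000n\sqrt{Nm}\,L$. The instance is then admissible, because $\Lambda\ge(Nm)^2L$.

Under this distribution, some four links together carry at most $4B/N$ bits in expectation. Abort the protocol when they exceed $400B/N$ bits. This has probability at most $0.01$.

Now give these four slaves their masks plus $M^{(1)},\dots,M^{(4)}$, and give every other slave only its mask. Conditionally on the data of case (b), the two input distributions are Gaussian on the same affine subspace, with the same isotropic covariance. Their means are at distance at most $\sqrt n\,L$, so their total variation distance is at most $0.01$.

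Treat the masks as public coins. The master and the other slaves can then be simulated from the traffic on the four links. This is a protocol for the distribution of case (b), with at most $400B/N$ bits and success probability at least $0.6$ before the extraction step. Hence (16) holds with $400B/N$ in place of $B$. ∎

In each of the three cases, this bound matches (4) up to logarithmic factors. Case (c) is the one closest to Zheng's theorems, whose Lipschitz hypothesis concerns only the sum $f$.

## 7 Conclusion

The rates of Zheng (2017) can be obtained, on all three domains, with the communication of $\tilde O(1+\sqrt{\Gamma t/C})$ power iterations at epoch $t$. Lanczos iteration is therefore not communication-optimal for tall matrices, nor for many slaves when $\Lambda\ll\sqrt N L$. Under the hypotheses of Theorem 6.3, no protocol improves on the new total cost by more than logarithmic factors.

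Three limitations remain. The algorithm reduces the number of bits but increases the number of rounds and the local arithmetic. The lower bound needs $\varepsilon\le c\min\{C,\Gamma\}$ and a large polynomial dimension, whose exponent has not been optimized. Finally, optimality is not proved when $N$ and $m/n$ are both large and $\Lambda<(Nm)^2L$, or for tall matrices with fewer than four slaves.

## References

- Alistarh, D. and Korhonen, J. (2021). Towards tight communication lower bounds for distributed optimisation. NeurIPS.
- Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. JCSS.
- Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. NeurIPS.
- Bai, Z. D. (1993). Convergence rate of expected spectral distributions of large random matrices. Part I. Annals of Probability.
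- Bellet, A., Liang, Y., Bagheri Garakani, A., Balcan, M.-F. and Sha, F. (2015). A distributed Frank-Wolfe algorithm for communication-efficient sparse learning. SDM.
- Biane, P. (1998). Processes with free increments. Mathematische Zeitschrift.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces.
- Garber, D. and Hazan, E. (2015). Fast and simple PCA via convex optimization. Preprint.
- Garber, D., Hazan, E., Jin, C., Kakade, S., Musco, C., Netrapalli, P. and Sidford, A. (2016). Faster eigenvector computation via shift-and-invert preconditioning. ICML.
- Girish, U., Sinha, M., Tal, A. and Wu, K. (2023). Fourier growth of communication protocols for XOR functions. arXiv:2307.13926.
- Jaggi, M. (2013). Revisiting Frank-Wolfe: projection-free sparse convex optimization. ICML.
- Kuczyński, J. and Woźniakowski, H. (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl.
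- Phillips, J., Verbin, E. and Zhang, Q. (2012). Lower bounds for number-in-hand multiparty communication complexity, made easy. SODA.
- Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.
- Zheng, W. (2017). Doctoral dissertation on distributed Frank-Wolfe for trace norm minimization. Paris.
- Zheng, W., Bellet, A. and Gallinari, P. (2018). A distributed Frank-Wolfe framework for learning low-rank matrices with the trace norm. arXiv:1712.07495.
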